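# Polynomial Inapproximability of the Min-Max Asymmetric Traveling Salesman Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given an asymmetric metric on $n$ vertices, two vertices $s,t$ and an integer $k$, we seek $k$ paths from $s$ to $t$ that together visit every vertex, the longest being as short as possible. For $k$ tours through a common vertex, a constant approximation ratio is possible. We show that paths are much harder when $k$ is part of the input. For every $\varepsilon>0$, the ratio $n^{1/12-\varepsilon}$ is NP-hard to achieve, and neither $n^{1/5-\varepsilon}$ nor $k^{1/3-\varepsilon}$ can be achieved in polynomial time unless NP = ZPP. The same bounds hold for the directed $k$-repairmen problem, and for minimizing the longest of $k$ disjoint $s$-$t$ paths in an unweighted undirected graph. The reduction does not use the PCP theorem. Its gap comes from the difference between steady motion and a random walk.

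The basic hard instances are *layered*, with $m+1$ layers of exactly $k$ vertices. For layered instances we give a deterministic algorithm with ratio $O(\min\{\sqrt{m\log k},\sqrt k\log k\})$. The exponent $1/2$ of $m$ is optimal unless P = NP.

**Key words and phrases:** hardness of approximation, asymmetric metric, traveling salesman path, minimum latency, disjoint paths, bottleneck assignment, random walk

## 1 Introduction

An asymmetric metric assigns non-negative lengths, obeying the triangle inequality, to the ordered pairs of a vertex set. The asymmetric traveling salesman problem (ATSP) asks for a shortest tour through all vertices. Its path version (ATSPP) asks for a shortest spanning path from $s$ to $t$. Chekuri and Pál [4] showed that the logarithmic ratio then known for tours can also be attained for paths. Feige and Singh [9] and H. Li [14] gave general reductions from paths to tours, and both problems now have constant ratios [20]. For one salesman, then, paths are essentially no harder than tours.

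We ask whether this remains true for several salesmen who must finish as early as possible. In *min-max ATSPP* the input also contains an integer $k$. We seek $k$ paths from $s$ to $t$ that cover all vertices and minimize the length of the longest path. Friggstad [11] proposed this objective and gave an $O(k^2\log n)$ approximation. The $O(k)$ approximation of Christalla and Traub [5] for total length improves this to $O(k^2)$. Our main result shows that a polynomial ratio cannot be avoided.

**Theorem 1.1.** *Let $\varepsilon>0$, and let $k$ be part of the input.*

*(a) It is NP-hard to approximate min-max ATSPP within $n^{1/12-\varepsilon}$, or within $k^{1/10-\varepsilon}$.*

*(b) Unless NP = ZPP, no polynomial time algorithm has ratio $n^{1/5-\varepsilon}$ or $k^{1/3-\varepsilon}$.*

*Both statements hold for finite, polynomially bounded integer lengths.*

A polynomial lower bound survives even if the algorithm may use $k^{0.99}$ extra salesmen (Corollary 4.1).

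The construction also applies to two other problems. In the *directed $k$-repairmen problem*, $k$ paths start at $s$ and cover an asymmetric metric. The latency of a vertex is the first time at which a path reaches it, and we minimize the sum of the latencies. Constant ratios are known for symmetric metrics and any $k$ [8], and for asymmetric metrics and $k=1$ [2]. In *min-max disjoint paths* we seek $k$ internally vertex-disjoint $s$-$t$ paths in a graph and minimize the longest one [13, 15]. A minimum cost flow gives ratio $k$.

**Theorem 1.2.** *The bounds of Theorem 1.1 also hold for the directed $k$-repairmen problem, and for min-max disjoint paths in undirected graphs with unit edge lengths.*

The instances behind Theorem 1.1 are *layered*. They are generated by an acyclic graph with $m+1$ layers of exactly $k$ vertices each (Section 2). For this class we determine the exponent of $m$.

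**Theorem 1.3.** *On layered instances with $k\ge2$, min-max ATSPP has a deterministic polynomial time algorithm with ratio*
$$O\big(\min\{\sqrt{m\log k},\ \sqrt k\log k\}\big)=O(n^{1/4}\log n).$$
*For every $\varepsilon>0$, the ratio $m^{1/2-\varepsilon}$ is NP-hard to achieve, even when $k\le m^6$.*

**Paths vs tours:** Let OPT denote the optimum value. If $s=t$, the optimal tours combine into one tour of length at most $k\cdot\mathrm{OPT}$. We can compute an $\alpha$-approximate tour, cut it into $k$ pieces and connect each piece to $s$, as in [10]. This gives ratio $\alpha+2$.

Cutting also works for paths if there are spare salesmen. For fixed $\eta>0$, one can find at most $(1+\eta)k$ covering paths of total length $O(k\cdot\mathrm{OPT}/\eta)$ [5]. Cutting them at most $\eta k$ times gives paths of length $O(\mathrm{OPT}/\eta^2)$. The difficulty therefore lies in having almost no salesman to spare, and no way back from $t$ to $s$.

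In a layered instance every solution moves the salesmen from layer to layer by permutations. We use these permutations to make the solution spell out a truth assignment in each of $R$ rounds. Each salesman has a position and a velocity, and pays for passing through a fixed region. A satisfying assignment leaves all velocities unchanged, so nobody pays twice. Any other assignment scrambles them. The salesmen then travel only about $\sqrt R$ steps from their starting points, and the few who start near the region must pay again and again. One violated clause per round suffices, and it does not matter whether the assignments of different rounds agree.

The algorithm is the converse of this picture. It rounds a linear program so that each salesman follows a Markov chain. We show that a Markov chain loses little more than it does in the example above.

**Related Work:** When each salesman has a separate pair of endpoints, it is NP-hard to decide whether the optimum is zero [11]. With common endpoints that question is a flow problem, so a gap must be created in another way.

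Layered instances with weights on the vertices form the multi-level bottleneck assignment problem of Carraresi and Gallo [3]. Dokka, Kouvela and Spieksma [7] studied its approximability for few layers. Dokka and Goerigk [6] proved lower bounds that grow with the number of layers. By Theorem 1.3, hardness linear in $m$ requires exponentially wide layers unless P = NP. We know of no earlier lower bound polynomial in the input size for any of the problems above.

Several of our tools have well-known ancestors. Character sums are used to construct small-bias spaces in [1]. The product inequality in Section 3.2 is a form of negative correlation for symmetric exclusion [17]. Section 5 uses Marton's combination of the entropy chain rule with Pinsker's inequality [19], and the partial sums of Lovász and Simonovits [18].

## 2 Preliminaries

A *layered graph* of width $k$ and depth $m\geq1$ has disjoint layers $V_0,\dots,V_m$ of $k$ vertices each. Its arcs have non-negative integer lengths and go from $V_{i-1}$ to $V_i$. The arcs with a given $i$ form *step* $i$. Add arcs of length zero from a vertex $s$ to all of $V_0$, and from all of $V_m$ to a vertex $t$. The shortest path distances $\ell$, with $\ell(u,v)=\infty$ when $v$ is unreachable from $u$, define a *layered instance*. It has $n=k(m+1)+2$ vertices.

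**Lemma 2.1.** *The finite solutions of a layered instance correspond exactly to the choices of one perfect matching in every step.*

*Proof.* A path of finite length contains at most one vertex of each layer. Since $k$ paths cover the $k$ vertices of a layer, each path contains exactly one of them, and these vertices are distinct. Consecutive vertices of a path therefore lie in consecutive layers and are joined by an arc. The converse is immediate. □

We call the paths of such a solution *walkers*. In the reduction every layer is a copy of a set $\Omega$ of *states*, and we use two kinds of steps.

- A *fixed step* applies a permutation $\pi$ of $\Omega$. Its arcs are $\omega\to\pi(\omega)$.
- A *switch* is given by a permutation $\tau$ consisting of a single cycle. Its arcs are $\omega\to\omega$ and $\omega\to\tau(\omega)$.

The underlying bipartite graph of a switch is one even cycle, so it has exactly two perfect matchings. Either every walker keeps its state, or $\tau$ is applied to every walker.

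We reduce from the NP-complete problem POSITIVE 1-IN-3 SAT [12]. Each clause is a set of three variables, and it is satisfied if exactly one of them is true.

We also use Weil's bound [16, Theorem 5.38]. Let $q$ be a power of $3$, let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_3$ be the trace, and put $\zeta=e^{2\pi i/3}$. If $F\in\mathbb F_q[X]$ has degree $d\geq1$ not divisible by $3$, then
$$\Big|\sum_{x\in\mathbb F_q}\zeta^{\mathrm{Tr}\,F(x)}\Big|\le(d-1)\sqrt q. \tag{1}$$

## 3 Trapping Lemma

All of our lower bounds follow from one construction.

**Lemma 3.1.** *Let $\Phi$ be an instance of POSITIVE 1-IN-3 SAT with $N$ variables and $J-N$ clauses, and let $R\ge16$ be a perfect square. In time polynomial in $J$ and $R$ one can construct an integer $T$ and a layered instance with $k=12TR$ and $m=(4N+2)R$. The instance has $TR$ marked vertices. Arcs entering a marked vertex have length $1$, all other arcs have length $0$, and the following hold.*

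*(P1) If $\Phi$ is satisfiable, then in some finite solution each walker visits at most one mark.*

*(P2) If $\Phi$ is unsatisfiable, then in every finite solution some set of at most $120\,T\sqrt R$ walkers visits at least half of the marks.*

*There is a deterministic construction with $T=O(J^2R^4)$. There is also a randomized construction with $T=N\sqrt R$, for which (P1) always holds and (P2) holds with probability at least $1/2$.*

The two constructions differ only in the choice of $T$ and of certain functions. In both, $T\ge4N$. We first describe what they have in common.

**States.** Put $K=4TR$ and $\Omega=\mathbb Z_K\times\mathbb Z_3$. In a state $(y,z)$ we call $y\in\{0,\dots,K-1\}$ the *site* and $z$ the *register*. The *velocity* $\nu(z)\in\{-1,0,1\}$ is the integer congruent to $z$ modulo $3$. We use three kinds of permutations.

- The *shift* $\tau$ adds $1$ to the site. When the site wraps from $K-1$ to $0$, it also adds $1$ to the register. Thus $\tau$ is a single cycle on $\Omega$.
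- For $g:\mathbb Z_K\to\mathbb Z_3$, the *shear* $\sigma_g$ maps $(y,z)$ to $(y,z+g(y))$.
- The *move* maps $(y,z)$ to $(y+T\nu(z),z)$.

A power $\tau^o$ adds $o$ to the site and changes the register by an amount that depends only on the site. Hence
$$\sigma_g\,\tau^o=\tau^o\,\sigma_{g(\cdot+o)}. \tag{2}$$

**Rounds.** The instance consists of $R$ rounds. Each round has its own $J$ *check functions* from $\mathbb Z_K$ to $\mathbb Z_3$: a function $\alpha_i$ for each variable $i$ and a function $\beta_C$ for each clause $C$. With $\alpha_{N+1}=0$, define
$$g_0(y)=-\alpha_1(y)-\sum_C\big(2\beta_C(y)+\beta_C(y+1)\big),\qquad g_{2i-1}=\sum_{C\ni i}\beta_C,\qquad g_{2i}=\alpha_i-\alpha_{i+1}.$$
The round has the following $4N+2$ steps.

1. The fixed step $\sigma_{g_0}$.
2. For $i=1,\dots,N$: a switch for $\tau$, the fixed step $\sigma_{g_{2i-1}}$, a switch for $\tau^{-1}$, and the fixed step $\sigma_{g_{2i}}$.
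3. The move, as a fixed step.

Let $I=\{2TR,\dots,2TR+T-1\}$. In the layer that ends each round, we mark the $T$ states $(y,1)$ with $y\in I$.

By Lemma 2.1, a finite solution is a string of $2NR$ bits, one for each switch. Fix a solution and a round. Let $o_p$ be the net power of $\tau$ applied by the first $p$ switches of the round, so that $o_0=0$. By (2), the round acts as a single shear $\sigma_v$, followed by $\tau^{o_{2N}}$ and then by the move. Here $v(y)=\sum_pg_p(y+o_p)$, that is,
$$v(y)=\sum_i\Big[\alpha_i(y+o_{2i})-\alpha_i(y+o_{2i-2})\Big]+\sum_C\Big[\sum_{i\in C}\beta_C(y+o_{2i-1})-2\beta_C(y)-\beta_C(y+1)\Big]. \tag{3}$$
Each check function occurs in exactly one bracket.

*Proof of (P1).* Let $b\in\{0,1\}^N$ satisfy $\Phi$. In every round, let the two switches of variable $i$ apply $\tau^{b_i}$ and $\tau^{-b_i}$. Then $o_{2i}=0$ and $o_{2i-1}=b_i$, and every bracket in (3) vanishes. Each round therefore acts as the move alone. Only walkers with register $1$ can visit marks. They advance by $T$ sites per round on a cycle of $4TR$ sites, so each ends at most one round in $I$. □

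For the rest of this section, $\Phi$ is unsatisfiable.

**Claim 3.2.** *In every round of every solution, some bracket of (3) equals $\pm\big(\gamma(y+o+1)-\gamma(y+o)\big)$. Here $\gamma$ is the check function of that bracket. The bracket, the sign and the integer $o$ depend only on the bits of the solution.*

*Proof.* If $o_{2i}\ne o_{2i-2}$ for some $i$, these numbers differ by one, and the bracket of $\alpha_i$ has the required form. Otherwise all $o_{2i}$ are zero, and the numbers $o_{2i-1}\in\{0,1\}$ form a truth assignment. Some clause $C$ has $w\in\{0,2,3\}$ true variables. Its bracket is $(w-1)(\beta_C(y+1)-\beta_C(y))$, and $w-1\equiv\pm1\pmod 3$. □

**Claim 3.3.** *Whatever shears are used, a walker that visits a mark never occupies site $0$ and never wraps around $\mathbb Z_K$.*

*Proof.* Over the whole instance its site travels a distance of at most $RT+2NR\le\frac32TR$. At some time it lies in $I$. It therefore stays between $\frac12TR$ and $\frac72TR+T<K$. □

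Write $v_r$ for the function (3) of round $r$. Write $\delta_r$ for the net power of $\tau$ applied in rounds $1,\dots,r$, with $\delta_0=0$. Note that $|\delta_r|\le NR$.

### 3.1 Explicit check functions

Put $D=3JR$. Let $q$ be the least power of $3$ with $q\ge4R^2D^2$, and put $T=q-1$. Then $T=O(J^2R^4)$ and $T\ge RD\sqrt q$. Let $\xi$ generate $\mathbb F_q^*$. The field and $\xi$ can be found by exhaustive search.

Give the $JR$ check functions distinct exponents $d\in\{1,\dots,D\}$ with $d\equiv1\pmod3$. The function with exponent $d$ is
$$\gamma(y)=\mathrm{Tr}(\xi^{dy}).$$
It has period $T$, so it is well defined on $\mathbb Z_K$.

*Proof of (P2).* Fix a solution, and define the $T$-periodic functions
$$u_r(y)=\sum_{i=1}^r v_i(y+\delta_{i-1}),\qquad S_r(y)=\sum_{i=1}^r\zeta^{u_i(y)}.$$
Consider a walker that starts at $(y,z)$ and visits a mark. By Claim 3.3, shifts never change its register. After round $r$ its site is congruent to $y+\delta_r$ modulo $T$, so its register is $z+u_r(y)$. Since $\nu(z)=\frac2{\sqrt3}\operatorname{Im}\zeta^z$, its site after round $r$ is exactly
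$$y+\delta_r+\tfrac{2T}{\sqrt3}\operatorname{Im}\big(\zeta^zS_r(y)\big). \tag{4}$$

We show that $S_r$ is usually small. Each bracket of (3), even after a shift of $y$, has the form $\mathrm{Tr}(c\,\xi^{dy})$, where $d$ is the exponent of its check function. For the bracket in Claim 3.2, the coefficient $c$ is a non-zero multiple of $\xi^d-1$. It is non-zero because $0<d<q-1$.

Different brackets have different exponents. Hence for $i<j$ we have $u_j(y)-u_i(y)=\mathrm{Tr}\,F(\xi^y)$, where $F$ is a non-zero polynomial whose degree is at most $D$ and is not divisible by $3$. Removing the term $x=0$ from (1) gives
$$\Big|\sum_{y=0}^{T-1}\zeta^{u_j(y)-u_i(y)}\Big|\le D\sqrt q.$$
Expanding the square, we obtain
$$\sum_{y=0}^{T-1}|S_r(y)|^2\le RT+R^2D\sqrt q\le2RT.$$
Thus for each $r$, at least half of the residues $y$ modulo $T$ satisfy $|S_r(y)|\le2\sqrt R$.

The $T$ marks of round $r$ have distinct sites modulo $T$. The walkers that visit them therefore have distinct initial sites modulo $T$. By (4), at least half of these walkers start within distance $NR+3T\sqrt R\le4T\sqrt R$ of $I$. Only $3(T+8T\sqrt R)\le27T\sqrt R$ walkers start that close to $I$, and this set does not depend on $r$. It visits at least half of all marks. □

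### 3.2 Random check functions

Now put $T=N\sqrt R$, and choose all values of all check functions independently and uniformly.

*Proof of (P2).* Fix the bits of a solution before choosing the functions. Call a walker *active* if it visits a mark. We show that
$$\Pr[\text{at least }120NR\text{ walkers are active}]\le2^{-120NR}. \tag{5}$$
Since $NR=T\sqrt R$, a union bound over the $2^{2NR}$ solutions then proves (P2).

For a uniformly random function on a cycle of length $K$, any $K-1$ of its $K$ consecutive differences are independent and uniform. Apply this to the bracket in Claim 3.2, conditioning on the other check functions. It follows that the values $v_r(y)$ with $y\ne0$ are independent and uniform, over all rounds together. By Claim 3.3, the set of active walkers does not depend on the values $v_r(0)$. We may therefore assume that all values $v_r(y)$ are independent and uniform.

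A round now has a simple form. At every site, the three states are rotated by an independent uniform element of $\mathbb Z_3$. A permutation fixed in advance follows.

Let $h_r(\omega)$ be the probability that the walker in state $\omega$ after round $r$ is on a mark then or later. Here $r=0$ denotes the first layer, which has no marks.

*A single walker.* Its velocities in successive rounds are independent and uniform on $\{-1,0,1\}$, whatever its initial state. Let $M$ be the largest absolute value of a partial sum of these velocities. Doob's inequality gives $\mathbb E M\le2\sqrt R$. For a given velocity sequence, at most $T+2(NR+TM)$ initial sites lead into $I$ at the end of some round. Summing over the three initial registers,
$$\mu:=\sum_{\omega\in\Omega}h_0(\omega)\le3\big(T+2NR+4T\sqrt R\big)\le21NR. \tag{6}$$

*Several walkers.* We claim that for every $A\subseteq\Omega$ and every $r$,
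$$\Pr[\text{each walker in }A\text{ after round }r\text{ is on a mark then or later}]\le\prod_{\omega\in A}h_r(\omega). \tag{7}$$
We use backward induction on $r$. The case $r=R$ is immediate. For $r<R$, we may delete the marked states from $A$, since this changes neither side. Let $\pi$ be the random permutation of round $r+1$. By induction, the left side is at most $\mathbb E\prod_{\omega\in A}h_{r+1}(\pi(\omega))$.

This expectation factors over the sites. At one site, let $a,b,c$ be the values of $h_{r+1}$ at the three possible destinations. If $A$ has one, two or three states at the site, the factor is respectively
$$\frac{a+b+c}3,\qquad\frac{ab+bc+ca}3,\qquad abc.$$
These are at most the first, second and third powers of $(a+b+c)/3$. That mean equals $h_r(\omega)$ for every unmarked state $\omega$ at the site. This proves (7).

Finally, sum (7) with $r=0$ over all sets $A$ of size $j=120NR$. The probability in (5) is at most $\mu^j/j!\le(e\mu/j)^j$, which is at most $2^{-j}$ by (6). □

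This completes the proof of Lemma 3.1.

## 4 Hardness of min-max ATSPP

*Proof of Theorem 1.1.* In the instance of Lemma 3.1, the length of a walker is the number of marks that it visits. If $\Phi$ is satisfiable, then $\mathrm{OPT}\le1$. If it is not, (P2) gives
$$\mathrm{OPT}\ge\frac{TR/2}{120\,T\sqrt R}=\frac{\sqrt R}{240}. \tag{8}$$
To make all lengths finite, replace $\ell$ by $\min\{\ell,R\}$. This preserves the triangle inequality and all finite distances. A path that uses a formerly infinite distance has length at least $R$, so (8) remains true.

Take $R=J^{2c}$, where the integer $c$ is large in terms of $\varepsilon$. The sizes are as follows.

| construction | $k$ | $m$ | $n$ |
|---|---|---|---|
| deterministic | $O(J^2R^5)$ | $O(JR)$ | $O(J^3R^6)$ |
| randomized | $O(JR^{3/2})$ | $O(JR)$ | $O(J^2R^{5/2})$ |

In the first row, the gap $\sqrt R/240$ exceeds $k^{1/10-\varepsilon}$ and $n^{1/12-\varepsilon}$. This proves (a). The gap also exceeds $m^{1/2-\varepsilon}$, and $k\le R^6\le m^6$. This proves the lower bound in Theorem 1.3.

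In the second row, the gap exceeds $k^{1/3-\varepsilon}$ and $n^{1/5-\varepsilon}$. Run an algorithm with either ratio, and accept if its solution has value below $\sqrt R/240$. Satisfiable instances are always accepted. Unsatisfiable instances are rejected with probability at least $1/2$. Hence NP $\subseteq$ coRP, which implies NP = ZPP. □

The proof is unchanged if $s$ and $t$ are deleted and the paths may start and end anywhere. That version is makespan scheduling on $k$ identical machines with zero processing times and sequence-dependent setup times that obey the triangle inequality.

### 4.1 Extra salesmen

**Corollary 4.1.** *Fix $\theta\in(0,1]$ and $\varepsilon>0$. It is NP-hard to find at most $k+k^{1-\theta}$ covering $s$-$t$ paths, each of length at most $k^{\theta/10-\varepsilon}$ times the optimum for $k$ paths.*

*Proof.* Take the deterministic layered graph, and call its width $k_0$. Place $j=\lceil(2k_0)^{1/\theta}/k_0\rceil$ copies side by side between $s$ and $t$, and put $k=jk_0$. If $\Phi$ is satisfiable, the optimum is at most $1$.

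Suppose that $\Phi$ is unsatisfiable. Since $k^\theta\ge2k_0$, at most $j/2$ extra paths are allowed. A finite path meets only one copy, and each copy needs at least $k_0$ paths. Some copy is therefore covered by exactly $k_0$ paths, and (8) applies to it. The claim follows from $k_0=\Omega(k^\theta)$. □

### 4.2 Latency and disjoint paths

*Proof of Theorem 1.2.* We modify the instance of Lemma 3.1. Each modification keeps $k$, multiplies $n$ by at most a constant, and has gap $\Omega(\sqrt R)$. The exponents are therefore those of Theorem 1.1.

*Repairmen.* Delete $t$. Replace every marked vertex by $W=12(m+1)$ copies at distance zero from one another. There are now at most $2WTR$ vertices. Replace infinite distances by $\Lambda=WTR^2$. If $\Phi$ is satisfiable, some solution gives every vertex latency at most $1$, for a total of at most $2WTR$.

Suppose that $\Phi$ is unsatisfiable, and consider a solution of total latency below $\Lambda$. Every vertex is first reached without an arc of length $\Lambda$, so we may stop each path before its first such arc. Regard the copies of a mark as one location. As in Lemma 2.1, each path visits exactly one location in every layer, and no two paths share a location. The paths are thus the walkers of a finite solution.

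The copies of the $i$-th mark on a walker have latency $i$. A walker with $w$ marks therefore contributes at least $Ww^2/2$. By (P2) and the Cauchy–Schwarz inequality, the total latency is at least
$$\frac W2\cdot\frac{(TR/2)^2}{120\,T\sqrt R}=2WTR\cdot\frac{\sqrt R}{1920}.$$
Solutions of total latency at least $\Lambda$ also satisfy this bound.

*Disjoint paths.* Take the layered graph with $s$ and $t$, and forget the directions. Replace every arc of length $1$ by a path of $m+3$ edges, and give all edges unit length. This adds $TR(m+2)\le n$ vertices.

Every layer separates $s$ from $t$ and has $k$ vertices. Each of $k$ internally disjoint paths thus contains exactly one vertex of every layer, and it meets the layers in order. These paths again correspond to the walkers of a finite solution. A walker with $w$ marks has $(m+2)(w+1)$ edges, so the gap is at least $\sqrt R/480$. □

## 5 Algorithm for layered instances

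We assume that every step has a perfect matching. We can test whether $\mathrm{OPT}=0$ by looking for perfect matchings of length zero, so assume that $\mathrm{OPT}\geq1$.

For an integer $B\ge1$, round the arc lengths to $\ell'=\lfloor m\ell/B\rfloor$. We look for a random path $Y=(Y_0,\dots,Y_m)$ through the layers such that
$$\text{each }Y_i\text{ is uniform on }V_i,\qquad\text{and always }\ \ell'(Y)\le m. \tag{9}$$
This is a linear program of polynomial size. Form the graph of pairs $(v,a)$, where $a\in\{0,\dots,m\}$ is the rounded length used so far. Send one unit of flow from $V_0\times\{0\}$ to the last layer, and require total flow $1/k$ through the copies of each $v$.

If $B\ge\mathrm{OPT}$, a uniformly chosen walker of an optimal solution satisfies (9). Binary search therefore finds some $B\le\mathrm{OPT}$ for which the program is feasible.

For an arc $(u,v)$ of step $i$, let $p(u,v)=\Pr[Y_{i-1}=u,\ Y_i=v]$. Discard the arcs with $p(u,v)=0$. In each step the matrix $k\,p(u,v)$ is doubly stochastic, so we can write it as a convex combination of perfect matchings. We sample one matching from this combination, independently for every step.

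The walker that starts at a uniform vertex of $V_0$ is then a Markov chain $X=(X_0,\dots,X_m)$. It has the same arc probabilities $p$ as $Y$. Unlike $Y$, it does not remember how much length it has used.

### 5.1 Bounding the length

We give two bounds on the price of this loss of memory.

**Lemma 5.1.** $\Pr\big[\ell'(X)>m(1+\sqrt{2m\ln k})\big]<1/k$.

*Proof.* Let $E$ be an event determined by $X$, with probability $e^{-\kappa}$. We show that
$$\mathbb E[\ell'(X)\mid E]\le m(1+\sqrt{2m\kappa}). \tag{10}$$
If the event in the lemma had probability at least $1/k$, it would contradict (10).

Define $f$ and $g$ so that, conditioned on $E$, the chain visits $v$ with probability $f(v)/k$ and uses $(u,v)$ with probability $g(u,v)p(u,v)$. On the arcs of step $i$, both $g(u,v)p(u,v)$ and $f(u)p(u,v)$ are probability distributions. Let $\kappa_i$ be the relative entropy of the first with respect to the second.

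The conditional law of $X$ has relative entropy $\kappa$ with respect to its original law. Since the original law is Markov, the chain rule and the convexity of relative entropy give $\sum_i\kappa_i\le\kappa$. By the inequalities of Pinsker and Cauchy–Schwarz,
$$\sum_{(u,v)}p(u,v)\big(g(u,v)-f(u)\big)^+\le\sum_i\sqrt{\kappa_i/2}\le\sqrt{m\kappa/2},$$
where the first sum runs over all arcs. The time reversal of $X$ is also Markov. The same argument therefore bounds $\sum p(u,v)(f(v)-g(u,v))^+$ by $\sqrt{m\kappa/2}$.

Now evaluate these functions along $Y$, forming the sequence
$$f(Y_0),\ g(Y_0,Y_1),\ f(Y_1),\ g(Y_1,Y_2),\ \dots,\ f(Y_m).$$
Its maximum $G$ is at most its first term plus the sum of its increases. Hence $\mathbb EG\le1+\sqrt{2m\kappa}$. By (9),
$$\mathbb E[\ell'(X)\mid E]=\mathbb E\sum_ig(Y_{i-1},Y_i)\,\ell'(Y_{i-1},Y_i)\le m\,\mathbb EG.$$
This is (10). □

**Lemma 5.2.** $\Pr\big[\ell'(X)>13m\sqrt k\,(1+\log_2k)\big]<1/k$.

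*Proof.* Fix $v\in V_r$. We first show that the expected rounded length $H$ of the chain continued from $v$ is at most $6m\sqrt k$. For $u\in V_i$ with $i\ge r$, let $f(u)=\Pr[X_i=u\mid X_r=v]$. By (9),
$$H=k\,\mathbb E\sum_{i>r}f(Y_{i-1})\,\ell'(Y_{i-1},Y_i)\le mk\,\mathbb E\max_{i\ge r}f(Y_i).$$
Rank the vertices of each layer by decreasing $f$, and put $L=\lceil\sqrt k\rceil$. A vertex of rank above $L$ has $f\le1/L$. The maximum is therefore at most $1/L+f(Y_r)$, plus the increases of $f$ along those arcs of $Y$ whose heads have rank at most $L$. Hence
$$H/m\le k/L+1+\sum_{\substack{(u,w)\text{ after layer }r\\ \mathrm{rank}(w)\le L}}k\,p(u,w)\big(f(w)-f(u)\big)^+. \tag{11}$$

Consider one step. Let $a_1\ge\dots\ge a_k$ and $a'_1\ge\dots\ge a'_k$ be the values of $f$ before and after it. Put $\Delta_j=\sum_{l\le j}(a_l-a'_l)$, with $\Delta_0=0$. Fix $j$, and let $c_l$ be the transition probability from the vertex of rank $l$ into the first $j$ vertices of the next layer. Double stochasticity gives $\sum_lc_l=j$, and so
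$$\Delta_j=\sum_{l\le j}(1-c_l)(a_l-a_j)+\sum_{l>j}c_l(a_j-a_l)\ \ge\ \sum_lc_l(a_j-a_l)^+\ \ge\ 0.$$
Also $a'_j-a_j=\Delta_{j-1}-\Delta_j\le\Delta_{j-1}$. In (11), the arcs entering the vertex of rank $j$ thus contribute at most
$$(a'_j-a_j)^++\sum_lc_l(a_j-a_l)^+\le\Delta_{j-1}+\Delta_j.$$
For fixed $j$, the sum of $\Delta_j$ over all steps telescopes to at most $1$. We conclude that $H/m\le k/L+1+2L\le6\sqrt k$.

From any vertex, then, the chain accumulates a further length of $12m\sqrt k$ with probability at most $1/2$. Every arc has rounded length at most $m$, so it first does so with less than $13m\sqrt k$. Restarting at that moment gives $\Pr[\ell'(X)\ge13jm\sqrt k]\le2^{-j}$ for every integer $j\geq1$. Take $j=1+\lfloor\log_2k\rfloor$. □

*Proof of Theorem 1.3.* The lower bound was proved in Section 4. Let
$$\rho=\min\big\{1+\sqrt{2m\ln k},\ 13\sqrt k\,(1+\log_2k)\big\}.$$
By the two lemmas, the expected number of walkers with rounded length above $m\rho$ is less than $1$. After any of the matchings have been fixed, we can compute this expectation by dynamic programming over vertices and accumulated lengths, which are integers up to $m^2$. The method of conditional expectations therefore finds matchings with no such walker, in polynomial time.

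Every walker has $m$ arcs between layers, so its original length is at most
$$\frac Bm(m\rho+m)\le(\rho+1)\,\mathrm{OPT}.$$
Finally, $\min\{\sqrt m,\sqrt k\}\le n^{1/4}$. □

## 6 Conclusions

The near equivalence of paths and tours in asymmetric metrics fails once many salesmen share a min-max objective. Tours through a common vertex keep a constant ratio, while paths are polynomially hard. For latency, asymmetry and multiple vehicles each allow a constant ratio, but their combination does not.

Our bounds are tight only in the exponent of the depth. For layered instances, assuming NP $\ne$ ZPP, the best exponent of $k$ lies between $1/3$ and $1/2$, and that of $n$ lies between $1/5$ and $1/4$. It would be interesting to close these gaps, and to find explicit check functions that match the random ones.

The algorithm applies only to layered instances, because it samples the steps independently. Whether general min-max ATSPP, or min-max disjoint paths in general graphs, admits a ratio $k^{1-\Omega(1)}$ remains open.
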